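# The Price of Robust Variable Selection in Mixed-Effect Panel Data Models: Impossibility in Short Panels and Sharp Thresholds in Long Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust penalized estimators are usually shown to have the oracle property on clean data and are then recommended for contaminated data. We ask what can be selected if false selections must be avoided whenever a fraction $\varepsilon$ of the $n$ subjects is arbitrary and the covariate law is unknown. In the Gaussian linear mixed model with a fixed number $m$ of visits and sub-Gaussian covariates, every selector that is consistent on clean data selects all irrelevant covariates under some such contamination. When $m\to\infty$ and the within-subject Gram matrices stabilize at $W$, the smallest coefficient of a time-varying covariate that can be safely selected from clean data is asymptotically

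$$\frac{\sigma\sqrt{(W^{-1})_{jj}}\,\log\{1/(1-\varepsilon)\}}{m\sqrt{1-n^{-2/m}}},$$

for up to $n^{o(1)}$ covariates and $\log m=n^{o(1)}$. If a fraction $\eta\to0$ of the subjects is actually contaminated, $n$ is replaced by $\min(n,1/\eta)$. A randomization depth attains this threshold without knowing $\eta$ or the variance components. For a random intercept, bounded independent covariates and a smooth error density, we also find the sharp threshold when safety is required for all exchangeable error laws. It is the value of an information-constrained optimal transport problem.

## 1. Introduction

Linear mixed models are the standard tool for repeated measurements, and their users often face both irrelevant covariates and outlying subjects. A common response is to add a sparsity penalty to a robust loss. Goswami and Mondal [1] combine the density power divergence [2], a least squares approximation [3] and the Adaptive LASSO [4]. Their oracle theorem assumes that all subjects follow the model, and their evidence for correct selection under contamination comes from simulation. Robust oracle properties are available for structured outliers, such as mean shifts and variance inflation [5]. The underlying question is whether any procedure can find the relevant covariates in clean data and also refuse the irrelevant ones under arbitrary contamination.

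The closest work concerns confidence intervals. Luo and Gao [6] showed that an interval for a normal mean with known variance, if it must remain valid under a fixed contamination level, has optimal length of order $(\log n)^{-1/2}$ even on clean data. Diakonikolas et al. [7] study the high-dimensional problem, and Wang et al. [8] treat unknown variance under a restricted class of outliers. We take three ideas from this line of work:

- A contaminated hypothesis can be refuted by a shortage of observations in a tail.
- Lower bounds follow by truncating a likelihood ratio.
- An unknown variance obstructs adaptation, because a normal law contains a shifted normal law of smaller variance as a large component.

This paper answers the selection question for panels, with exact constants and with the variance components and covariate law unknown. For fixed $m$, the oracle property is incompatible with protection against false selection, and we characterize the coefficients that can be selected. The failure occurs at a fixed distribution, so it differs from the non-uniformity discussed by Leeb and Pötscher [9]. Subject-level covariates face a positive floor for every $n$ and $m$.

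For time-varying covariates, replication overcomes the obstacle of unknown variance. The threshold has order $1/m$ when $m\ll\log n$ and order $(m\log n)^{-1/2}$ when $m\gg\log n$, and one formula gives the constant throughout. Replication also removes the need to know the shape of the error law, on which the constructions of [6] depend.

Section 2 describes the models. Section 3 introduces the depth and Section 4 the selection rule. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendices.

## 2. Model Description

We observe independent and identically distributed records $(x_i,z_i,y_i)$, $i=1,\dots,n$. A clean record satisfies

$$y_i=x_i\beta+z_i\alpha_i+u_i, \tag{1}$$

where $x_i$ is $m\times k$ and $z_i$ is $m\times p$ of rank $p<m$. Let $M_i$ be the orthogonal projection onto the complement of the column space of $z_i$. We drop the index $i$ for a generic subject. We use three models, and in each the law $H$ of $(x,z)$ is unrestricted.

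- **Gaussian model $\mathcal G$.** Here $\alpha\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $u\sim N(0,\sigma^2I_m)$, independently of each other and of the design. This is the model of [1]. We write $\theta=(\beta,\Sigma,\sigma^2)$, $\Omega=z\Sigma z^\top+\sigma^2I_m$, and $P_{\theta,H}$ for the law of a record.
- **Spherical model $\mathcal S\supset\mathcal G$.** Given the design, $M(y-x\beta)$ is rotation invariant in the range of $M$. This allows arbitrary random effects and subject-specific error scales.
- **Exchangeable model $\mathcal E$.** Here $z$ is a column of ones and, given $x$, the coordinates of $y-x\beta$ are exchangeable.

Fix a tolerated contamination level $\varepsilon\in(0,1)$ and put

$$L=\log\frac1{1-\varepsilon},\qquad \mathcal N_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon Q:\ Q\text{ arbitrary}\}.$$

Thus $\tilde P\in\mathcal N_\varepsilon(P)$ exactly when $\tilde P\ge(1-\varepsilon)P$. Both responses and covariates may be outlying.

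**Definition 1.** A possibly randomized selector $\hat S\subseteq\{1,\dots,k\}$ is *$\delta$-safe* for a model if, for every $P$ in the model with coefficient $\beta$ and every $\tilde P\in\mathcal N_\varepsilon(P)$,

$$\tilde P^{\,n}\bigl(\hat S\text{ contains some }j\text{ with }\beta_j=0\bigr)\le\delta .$$

The level $\varepsilon$ is a precaution chosen by the analyst. The actual contamination level is denoted by $\eta$. It is unknown and may be zero.

## 3. Randomization Depth

For each subject draw independent uniformly distributed transformations $g_{i1},\dots,g_{in}$, and let $g_{i0}$ be the identity. The *rotation version* uses orthogonal maps of the range of $M_i$. The *permutation version* uses permutations of the visits.

For a candidate $\beta'$, a direction $a\in\mathbb R^k$ and a function $h$ applied coordinatewise, set

$$T_{il}=\bigl\langle M_ix_ia,\ h\bigl(g_{il}M_i(y_i-x_i\beta')\bigr)\bigr\rangle .$$

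Let $A_i(\beta',a,h,N)$ be the event that $T_{i0}$ is the largest of $T_{i0},\dots,T_{i,N-1}$, with ties broken by independent uniform labels. For a clean subject and the true coefficient, these $N$ statistics are exchangeable. The event then has probability exactly $1/N$.

The rotation version uses only $h_0(t)=t$. The permutation version uses $h_0,\dots,h_n$. Here $h_1,h_2,\dots$ is a list of the compactly supported continuous piecewise linear functions with rational knots and values, arranged so that $h_l$ has at most $l$ knots. Put $N_{\max}=n/\{k\log(nm)\log^2n\}$ and define

$$D_n(\beta')=\inf_{a,\ h,\ 2\le N\le N_{\max}}\ \frac Nn\sum_{i=1}^n\mathbf 1\{A_i(\beta',a,h,N)\}. \tag{2}$$

This combines Monte Carlo randomization tests [10] with the infimum over directions used in regression depth [11]. Contamination can add mass to the events $A_i$ freely, but it can remove at most a fraction $\varepsilon$ of their mass.

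## 4. Variable Selection with the Depth Region

Define

$$\mathcal C_n=\{\beta':D_n(\beta')\ge1-\varepsilon-(\log n)^{-1/2}\},\qquad \hat S_D=\{j:\ \beta'_j\ne0\text{ for all }\beta'\in\mathcal C_n\}.$$

**Lemma 1 (Safety).** *Let $P$ have coefficient $\beta$ and belong to $\mathcal S$ for the rotation version, or to $\mathcal E$ for the permutation version. If $n$ exceeds an absolute constant, then $\tilde P^{\,n}(\beta\in\mathcal C_n)\ge1-1/n$ for all $\tilde P\in\mathcal N_\varepsilon(P)$. Hence $\hat S_D$ is $(1/n)$-safe.*

The rule can be placed in front of a penalized estimator. In the criterion of [1], this amounts to giving infinite weight to the coefficients outside $\hat S_D$.

## 5. Asymptotic Properties

### 5.1 Short panels and subject-level covariates

For parameters $\theta,\theta'$ of $\mathcal G$, write $\Delta=\beta'-\beta$, and let $\ell(x,z)$ be the infimum over $y$ of the density ratio $p_\theta(y\mid x,z)/p_{\theta'}(y\mid x,z)$. Completing the square gives

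$$\ell(x,z)=\Bigl(\frac{\det\Omega'}{\det\Omega}\Bigr)^{1/2}\exp\Bigl\{-\tfrac12\Delta^\top x^\top(\Omega-\Omega')^{+}x\Delta\Bigr\} \tag{3}$$

when $\Omega'\preceq\Omega$ and $x\Delta$ is in the range of $\Omega-\Omega'$. Otherwise $\ell=0$. Call covariate $j$ *masked* at $(\theta,H)$ if $E_H\ell\ge1-\varepsilon$ for some $\theta'$ in the parameter space with $\beta'_j=0$.

**Theorem 1 (Short panels).** *Consider $\mathcal G$ with $m$ and $k$ fixed.*

*a) If $j$ is masked at $(\theta,H)$, every $\delta$-safe selector satisfies $P_{\theta,H}^n(j\in\hat S)\le\delta$ for every $n$.*

*b) If the parameter space is restricted to a compact set, there is a $(1/n)$-safe selector such that $P^n_{\theta,H}(j\in\hat S)\to1$ whenever $j$ is not masked at $(\theta,H)$.*

*c) Call $H$ sub-Gaussian if $E_H\exp(t\|x\|^2)<\infty$ for some $t>0$. Suppose a selector is selection consistent at $P_{\theta,H}$ for all $\theta$ and all sub-Gaussian $H$. Then for every $\theta'$, every sub-Gaussian $H'$ and every $\varepsilon>0$, there is a fixed $\tilde P\in\mathcal N_\varepsilon(P_{\theta',H'})$ under which it selects all $k$ covariates with probability tending to one.*

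Part c) applies to the Gaussian covariates simulated in [1], and it holds whatever loss and penalty are used. For subject-level covariates, longer follow-up does not remove the obstruction.

**Theorem 2 (Subject-level covariates).** *In $\mathcal G$, suppose that column $j$ of $x$ equals $zb$ for a subject-specific vector $b$, and that*

$$\beta_j^2\,E(b^\top\Sigma^{-1}b)\le L(1-e^{-L/p}).$$

*Then every $\delta$-safe selector satisfies $P^n_{\theta,H}(j\in\hat S)\le\delta$ for all $n$ and $m$.*

### 5.2 Long panels

From now on $x$ contains only the time-varying covariates. Additional subject-level terms are annihilated by $M$ and can be held fixed in the lower bounds. The clean law $P$ and its coefficient $\beta$ may vary with $n$. We use the following conditions.

**R1)** $n\to\infty$, $m\to\infty$, $\eta\to0$ and $k\log m=n^{o(1)}$.

**R2)** $P\in\mathcal G$ with $p,\Sigma,\sigma^2$ fixed, and $m/\lambda_{\min}(z^\top z)=O_p(1)$. There are positive definite matrices $W=W_n$ such that, for every deterministic sequence $a=a_n\neq0$,

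$$\frac{\|Mxa\|^2}{m\,a^\top Wa}\xrightarrow{p}1,\qquad \frac{\|xa\|^2}{m\,a^\top Wa}=O_p(1).$$

**R3)** Model (1) holds with a random intercept, fixed $k$, and rows $x_t=\xi+X_t$. The $X_t$ are independent draws from a fixed law $\nu$ with bounded support, mean zero and covariance $W\succ0$. The errors are independent draws from a fixed density $f>0$ with finite variance and Lipschitz score $s=-f'/f$. The three collections $(\xi,\alpha)$, $(X_t)$ and $(u_t)$ are independent.

Condition R2 permits $k>m$. Put $N_*=\min(n,1/\eta)$.

**Definition 2.** Compact convex sets $\mathcal K_n\ni0$ are *critical* for a model if the following hold for every $\gamma\in(0,1)$.

a) *Attainment.* Uniformly over $\tilde P\in\mathcal N_\eta(P)$, we have $\tilde P^{\,n}\{\mathcal C_n\subseteq\beta+(1+\gamma)\mathcal K_n\}\to1$.

b) *Impossibility.* For every sequence $\beta'\in\beta+(1-\gamma)\mathcal K_n$, there are laws $P'$ in the model with coefficient $\beta'$, and laws $\tilde P\in\mathcal N_\eta(P)$ and $\tilde P'\in\mathcal N_\varepsilon(P')$, such that $\mathrm{TV}(\tilde P^{\,n},\tilde P'^{\,n})\to0$.

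By b), no confidence region valid under $\varepsilon$-contamination can reliably exclude a point of $\beta+(1-\gamma)\mathcal K_n$. Critical sets therefore give both the size and the shape of the best region.

**Theorem 3 (Gaussian errors).** *Under R1 and R2, with the rotation version of $\mathcal C_n$, the ellipsoids*

$$\mathcal K_n=\Bigl\{\Delta:\ \sqrt{\Delta^\top W\Delta}\le\frac{\sigma L}{m\sqrt{1-N_*^{-2/m}}}\Bigr\}$$

*are critical for both $\mathcal G$ and $\mathcal S$.*

For the distribution-free result, let $I(X;U)$ denote mutual information and define

$$\mathcal T_c(\Delta)=\sup\bigl\{E[\Delta^\top X\,s(U)]:\ X\sim\nu,\ U\sim f,\ I(X;U)\le c\bigr\}. \tag{4}$$

The supremum is over couplings of the covariate law and the error law. It is an information-constrained transport problem of the kind studied in [12].

**Theorem 4 (Unknown error law).** *Under R1 and R3, with the permutation version of $\mathcal C_n$ and $c=(\log N_*)/m$, the sets*

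$$\mathcal K_n=\{\Delta:\ m\,\mathcal T_c(\Delta)\le L\}$$

*are critical for $\mathcal E$.*

In both theorems $(\log N_*)/m$ may tend to zero, to a constant or to infinity. The procedures do not use $\eta,\sigma,\Sigma,W,\nu$ or $f$.

**Corollary (Sharp selection threshold).** *In the setting of Theorem 3 or 4, fix $\gamma\in(0,1)$. For $\beta_j\neq0$ let $b_j=\max\{-\operatorname{sign}(\beta_j)\Delta_j:\Delta\in\mathcal K_n\}$.*

*a) With probability tending to one, uniformly over $\mathcal N_\eta(P)$, the set $\hat S_D$ contains every relevant covariate with $|\beta_j|>(1+\gamma)b_j$ and no irrelevant covariate.*

*b) If $0<|\beta_j|\le(1-\gamma)b_j$, there is a $\tilde P\in\mathcal N_\eta(P)$ under which every $\delta$-safe selector selects $j$ with probability at most $\delta+o(1)$.*

For a), the set $\beta+(1+\gamma)\mathcal K_n$ misses the hyperplane $\beta'_j=0$, and Lemma 1 excludes the irrelevant covariates. For b), the set $\beta+(1-\gamma)\mathcal K_n$ meets that hyperplane. When all signals exceed the threshold in a), any estimator refitted on $\hat S_D$ equals its oracle version with probability tending to one.

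## 6. Examples

We take $\eta=0$, so the data are clean.

**Gaussian model.** Theorem 3 gives the threshold displayed in the abstract. In particular,

$$b_j\sim \sigma L\sqrt{(W^{-1})_{jj}}\times\begin{cases}1/m,& m=o(\log n),\\ (2m\log n)^{-1/2},&\log n=o(m).\end{cases}$$

In the first regime, recruiting more subjects has no first-order effect. Nothing special happens at $\varepsilon=1/2$, since the tolerated level enters only through $L$.

**Cost of an unknown error law.** If $\log n=o(m)$, equation (D.2) below gives

$$b_j\sim L\sqrt{\frac{(W^{-1})_{jj}}{2Jm\log n}},\qquad J=Es(U)^2 .$$

For normal errors $J=\sigma^{-2}$, so distribution-free safety costs nothing to first order. This can change in shorter panels. Take one covariate uniform on $\{-1,1\}$, normal errors and $n\ge2^m$. The coupling $X=\pm\operatorname{sign}(U)$ is then feasible and optimal in (4), so $b_1=\sqrt{\pi/2}\,\sigma L/m$.

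**Time-invariant covariates.** With a random intercept of variance $\sigma_\alpha^2$, Theorem 2 applies whenever $|\beta_j|\le\varepsilon\sigma_\alpha/\sqrt{Ex_{tj}^2}$. Race and study site in the bone density analysis of [1] are covariates of this kind.

## 7. Conclusion

In short panels, the oracle property cannot be combined with protection against arbitrary outlying subjects. In long panels, time-varying covariates can be selected safely down to an exactly determined threshold, even when the error law is unknown.

The sharp results are first-order asymptotic statements for fixed $\varepsilon$ and $\eta\to0$. Convergence may be slow, and we make no claim about small samples. Theorem 2 is only a lower bound. Efficient computation of the depth for large $k$, and the exact threshold when $k$ is a power of $n$, are not settled here.

## Appendix A: Proof of Lemma 1 and two reductions

Regard the transformations and tie-breaking labels as part of each record. We first count the patterns that the events $A(\beta',a,h,N)$ can form on $2n$ records.

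Fix $(h,N)$. Comparing the residuals with the knots of $h$ divides the $\beta'$-space into at most $(Cn^2m)^k$ cells. On each cell, the events are determined by the signs of at most $2n^2$ quadratic polynomials in $(\beta',a)$. By Warren's bound, in the form that allows zero signs [13], these have at most $(Cn^2)^{2k}$ sign patterns. Summing over $(h,N)$, the logarithm of the shatter coefficient is at most $Ck\log(nm)$.

Let $P_n$ be the empirical law of a sample from $\tilde P$. Since $N\le N_{\max}$, the relative Vapnik–Chervonenkis inequalities [14, Theorem 5.1] show that, with probability at least $1-1/n$, all these events satisfy

$$|NP_n(A)-N\tilde P(A)|\le C\,\frac{\sqrt{N\tilde P(A)}}{\log n}+\frac C{\log^2n}. \tag{A.1}$$

At the true coefficient, $N\tilde P(A)\ge(1-\varepsilon)NP(A)=1-\varepsilon$. Hence $D_n(\beta)\ge1-\varepsilon-C'/\log n$, which proves Lemma 1. ∎

Under R1, put $N_0=\lfloor\min(N_{\max},N_*/\log N_*)\rfloor$. Then $\log N_0\sim\log N_*$ and $N_0\eta\to0$.

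**Lemma 2.** *Attainment holds if every sequence $\Delta\notin(1+\gamma)\mathcal K_n$, along any subsequence of sample sizes, has a further subsequence on which some admissible $a$, $h$ and $N\le N_0$ give*

$$\limsup NP\{A(\beta+\Delta,a,h,N)\}<1-\varepsilon .$$

*Proof.* Arguing by contradiction, there is a $c_0>0$ such that, for large $n$, every such $\Delta$ has an event with $NP(A)\le1-\varepsilon-c_0$. Now $N\tilde P(A)\le NP(A)+N_0\eta$, so (A.1) excludes all the points $\beta+\Delta$ simultaneously. ∎

**Lemma 3.** *Let $L'<L$ be fixed. Suppose $P'\le e^{L'+o(1)}P$ as measures outside an event $E$, and $P'(E)=o(1/N_*)$. Then there are $\tilde P\in\mathcal N_\eta(P)$ and $\tilde P'\in\mathcal N_\varepsilon(P')$ with $\mathrm{TV}(\tilde P^{\,n},\tilde P'^{\,n})\to0$.*

*Proof.* Let $P_t=(1-t)P+tP'(\cdot\mid E)$, with $P_t=P$ if $P'(E)=0$. If $P'(E)\le t\to0$, then $P_t\ge(1-\varepsilon)P'$ both on $E$ and off $E$ for large $n$.

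If $\eta\ge1/n$, take $\tilde P=\tilde P'=P_\eta$. Otherwise take $\tilde P=P$ and $\tilde P'=P_t$ with $t=P'(E)=o(1/n)$. ∎

Lemma 3 may be applied on a space that includes latent variables, which are then integrated out.

## Appendix B: Proofs of Theorems 1 and 2

**Theorem 1 a).** Let $dH'=\ell\,dH/E_H\ell$. Then

$$P_{\theta,H}\ge(E_H\ell)\,P_{\theta',H'}\ge(1-\varepsilon)P_{\theta',H'}.$$

The clean law is thus a permitted contamination of a law with $\beta_j'=0$, and safety gives the claim.

**Theorem 1 b).** Let $G_1,G_2,\dots$ list the functions $t+\mathbf 1_B$ of a record, where $t>0$ is rational and $B$ is a finite union of rational boxes. Put

$$F_{l,\theta'}=G_l/E_{\theta'}(G_l\mid x,z),$$

which is bounded by $K_l=\sup G_l/\inf G_l$. Retain $\theta'$ if

$$P_nF_{l,\theta'}\ge1-\varepsilon-K_l\sqrt{(l+\log n)/n}\quad\text{for all }l.$$

Select $j$ if no retained $\theta'$ has $\beta'_j=0$. Under any law in $\mathcal N_\varepsilon(P_{\theta',H'})$, the mean of $F_{l,\theta'}$ is at least $1-\varepsilon$. Hoeffding's inequality and a union bound give $(1/n)$-safety.

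Suppose $j$ is not masked, and fix $\theta'$ with $\beta_j'=0$. Choose $\zeta>0$ with $E_H\ell+\zeta<1-\varepsilon$. The set $B=\{p_\theta/p_{\theta'}<\ell+\zeta\}$ has positive conditional probability at every design. By dominated convergence,

$$\lim_{t\downarrow0}E_H\frac{t+P_\theta(B\mid x,z)}{t+P_{\theta'}(B\mid x,z)}\le E_H\ell+\zeta .$$

Fix a small rational $t$ and approximate $B$ by a finite union of rational boxes in the measure $P_{\theta,H}+P_{\theta',H}$. This gives an $l$ with $E_{\theta,H}F_{l,\theta'}<1-\varepsilon$.

The function $F_{l,\theta'}$ is bounded and continuous in $\theta'$. Its supremum over a small neighborhood of $\theta'$ therefore also has mean below $1-\varepsilon$. By the law of large numbers, the whole neighborhood is rejected with probability tending to one. Finitely many such neighborhoods cover the compact set $\{\theta':\beta'_j=0\}$.

**Theorem 1 c).** Multiply both variance components of $\theta'$ by $1+v$, and take $\beta=\beta'-\Delta$ with all coordinates nonzero. By (3),

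$$1/\ell\le(1+v)^{m/2}\exp\{\|x\Delta\|^2/(2v\sigma'^2)\}.$$

Choose $v$ and then $\Delta$ small enough that $Z=E_{H'}(1/\ell)\le1/(1-\varepsilon)$ and that $dH=dH'/(Z\ell)$ is sub-Gaussian. Then $P_{\theta,H}\ge P_{\theta',H'}/Z$. Take $\tilde P=P_{\theta,H}$ and use consistency at this law. ∎

**Theorem 2.** Let $v=1-e^{-L/p}$. As in (3),

$$N(0,\Sigma)\ge\ell_b\,N(-\beta_jb,(1-v)\Sigma),\qquad \ell_b=e^{-L/2}\exp\{-\beta_j^2\,b^\top\Sigma^{-1}b/(2v)\}.$$

Jensen's inequality and the hypothesis give $E\ell_b\ge e^{-L}$. Substituting the second normal law for the law of $\alpha$ in (1) gives a Gaussian model with $\beta'_j=0$ and $\Sigma'=(1-v)\Sigma$. The argument for Theorem 1 a) now applies with $\ell_b$ in place of $\ell$. ∎

## Appendix C: Proof of Theorem 3

Let $d=m-p$ and $\rho=(1-N_*^{-2/m})^{1/2}$. Then $m\rho^2\asymp\min(m,\log N_*)\to\infty$.

**Spherical caps.** Let $V$ be a coordinate of a uniform unit vector in $\mathbb R^d$. For $0\le t<t'<1$, the standard cap bound and the density of $V$ give

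$$c_0\sqrt d\,(t'-t)(1-t'^2)^{(d-3)/2}\le \Pr(V\ge t)\le(1-t^2)^{(d-1)/2}.$$

The function $-\frac m2\log(1-t^2)$ is convex, vanishes at $0$ and equals $\log N_*$ at $\rho$. Hence, for each fixed $\zeta\in(0,1/2)$,

$$\Pr\{V>(1+\zeta)\rho\}=o(1/N_*),\qquad \Pr\{V\ge(1-2\zeta)\rho\}\ge N_*^{-1+\zeta} \tag{C.1}$$

for large $n$. Since $\log N_0\sim\log N_*$, the maximum $V_{\max}$ of $N_0$ independent copies satisfies $V_{\max}/\rho\to1$ in probability.

**Attainment.** Take $a=\Delta$ and $N=N_0$. Condition on the design and put $\kappa=\|Mx\Delta\|/\sigma$. The residual at $\beta+\Delta$, divided by $\sigma$, is $g-\kappa e$, where $g\sim N(0,I_d)$ and $e$ is the direction of $Mx\Delta$.

Let $F(\kappa)$ be $N$ times the conditional probability of $A$, and let $\Psi$ be the distribution function of $V$. Then

$$F(\kappa)=N\,E\,\Psi\{\cos(g-\kappa e,e)\}^{N-1}.$$

The cosine decreases in $\kappa$, so $F$ is nonincreasing and $F\le F(0)=1$. Changing measure to $\kappa=0$ gives

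$$F(\kappa)=e^{-\kappa^2/2}\,E\exp(-\kappa RV_{\max}),$$

where $R^2\sim\chi^2_d$ is independent of $V_{\max}$. By the first formula, negative cosines contribute at most $N2^{1-N}=o(1)$. Bounded convergence therefore gives

$$F(\kappa_0)\to e^{-(1+\gamma/2)L}\quad\text{at}\quad\kappa_0=\frac{(1+\gamma/2)L}{\sqrt m\,\rho}.$$

If $\Delta\notin(1+\gamma)\mathcal K_n$, R2 gives $\kappa\ge\kappa_0$ with probability tending to one. Thus $\limsup NP(A)\le e^{-(1+\gamma/2)L}<1-\varepsilon$, and Lemma 2 applies.

**Impossibility.** Let $\Delta\in(1-\gamma)\mathcal K_n$. Put $L'=(1-\gamma/2)L$, $\rho'=(1+\gamma/4)\rho$, $v=L'/d$ and

$$\theta'=\bigl(\beta+\Delta,\ (1-v)\Sigma,\ (1-v)\sigma^2\bigr).$$

Given the design, $My$ and $(I-M)y$ are independent under both parameters. Let $\kappa_B$ be the Mahalanobis length, under $\theta$, of the mean shift in $(I-M)y$. By R2,

$$m\kappa_B^2\le\frac{m\|x\Delta\|^2}{\lambda_{\min}(\Sigma)\lambda_{\min}(z^\top z)}=O_p\Bigl(\frac1{m\rho^2}\Bigr).$$

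So there is a set of designs, of probability tending to one, on which $\kappa\rho'\sqrt d\le L'$ and $m\kappa_B^2=o(1)$ uniformly. Let $H'$ be $H$ conditioned on this set, and let $P'=P_{\theta',H'}$.

Write $M\{y-x(\beta+\Delta)\}=\sigma\sqrt{1-v}\,g$, so that $g$ is standard normal under $P'$. The event $E=\{\cos(g,e)>\rho'\}$ has $P'(E)=o(1/N_*)$ by (C.1). Outside $E$, the contribution of $My$ to $\log(dP'/dP)$ is at most

$$-\frac d2\log(1-v)-\frac v2\|g\|^2+\kappa\rho'\|g\|+\frac{\kappa^2}2\ \le\ \frac{L'}2+\frac{\kappa^2\rho'^2}{2v}+o(1)\ \le\ L'+o(1).$$

As in (3), the contribution of $(I-M)y$ is at most $-\frac p2\log(1-v)+\kappa_B^2/(2v)=o(1)$. The design also contributes $o(1)$. Lemma 3 applies, and $P'\in\mathcal G\subset\mathcal S$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Preliminaries

If $s$ is $K$-Lipschitz, then $f(u-t)\ge f(u)e^{ts(u)-Kt^2/2}$. Integrating gives $Ee^{ts(U)}\le e^{Kt^2/2}$. So $s(U)$ is centered and sub-Gaussian, and $0<J=Es(U)^2<\infty$.

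For any coupling admissible in (4) and any $h\in L^2(f)$, the Cauchy–Schwarz and Pinsker inequalities give

$$|E[\Delta^\top Xh(U)]|\le\|h\|_2\,\|E(\Delta^\top X\mid U)\|_2\le C\min(1,\sqrt c)\,\|\Delta\|\,\|h\|_2. \tag{D.1}$$

Put $\tau^2=J\Delta^\top W\Delta$. As $c\to0$, uniformly in $\Delta\ne0$,

$$\mathcal T_c(\Delta)\sim\tau\sqrt{2c}. \tag{D.2}$$

For the upper bound, the cumulant generating function of $\Delta^\top Xs(U)/\tau$ under independence is $t^2/2+O(|t|^3)$. Apply the entropy inequality at $t=\sqrt{2c}$. For the lower bound, use the coupling with density $1+t\,a^\top X\,h(U)$ relative to $\nu\otimes f$, where $a=\Delta/\|\Delta\|$ and $h$ is bounded and centered. Its information is $(1+o(1))t^2a^\top Wa\|h\|_2^2/2$. Then let $h\to s$ in $L^2(f)$.

By convexity of relative entropy, $\mathcal T_c$ is concave and nondecreasing in $c$, with $\mathcal T_0=0$. It is continuous in $c$ and sublinear in $\Delta$. Together with (D.1) and (D.2), this gives

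$$\mathcal T_c(\Delta)\asymp\min(1,\sqrt c)\,\|\Delta\|. \tag{D.3}$$

The functions $\mathcal T_c$ are equi-Lipschitz in $\Delta$, so they converge uniformly on the unit sphere as $c\to\infty$.

Given $\Delta$, we include $(\xi,\alpha)$ in the sample space and use the coordinates

$$U_t=y_t-x_t^\top\beta-\alpha-\Delta^\top X_t.$$

Let $P_0$ be the law under which $(\xi,\alpha,X)$ is distributed as under $P$, and the $U_t$ are independent draws from $f$, independent of the rest. Then $P_0\in\mathcal E$ with coefficient $\beta+\Delta$, and

$$\log\frac{dP}{dP_0}=-S+O(m\|\Delta\|^2),\qquad S=\sum_{t=1}^m\Delta^\top X_t\,s(U_t), \tag{D.4}$$

where the bound on the remainder is deterministic.

### D.2 Impossibility

Let $m\mathcal T_c(\Delta)\le(1-\gamma)L$ and $L'=(1-\gamma/2)L$. By (D.3), $m\|\Delta\|^2\to0$. By passing to subsequences, it suffices to treat two cases.

*Case $c\to0$.* By (D.2), $L'\ge(1+\gamma/4)m\tau\sqrt{2c}$ for large $n$. Chernoff's bound gives

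$$P_0(S>L')\le\exp\{-(1+\gamma/4)^2(1+o(1))\,cm\}=o(1/N_*).$$

Apply Lemma 3 with $P'=P_0$ and $E=\{S>L'\}$.

*Case $c$ bounded away from zero.* Now $\|\Delta\|=O(1/m)$. Let $G$ be the event that the empirical laws of $(X_t)$ and of $(s(U_t))$ are each within $\zeta_n$ of their population laws in quadratic Wasserstein distance. Choose $\zeta_n\to0$ slowly enough that $P_0(G)\to1$. Conditioning on $G$ leaves $(U_t)$ exchangeable and independent of the other variables. Hence $P'=P_0(\cdot\mid G)$ belongs to $\mathcal E$.

Put $E=G\cap\{S>L'\}$, and suppose that $P_0(E)\ge e^{-(1+\gamma/4)cm}$. Following Csiszár [15], let $R$ be the law of $(X_1,U_1)$ given $E$. By symmetry and superadditivity of relative entropy,

$$I_R(X;U)\le \mathrm{KL}(R\,\|\,\nu\otimes f)\le(1+\gamma/4)c,\qquad mE_R[\Delta^\top Xs(U)]\ge L'.$$

By convexity, the laws of $X$ and $s(U)$ under $R$ are within $\zeta_n$ of their population laws. Pass $X$ and $U$ through independent Markov kernels that restore the marginals $\nu$ and $f$ and move $X$ and $s(U)$ by at most $\zeta_n$ in $L^2$. The information does not increase, and $mE[\Delta^\top Xs(U)]$ changes by $O(\zeta_n)$. Concavity in $c$ then gives

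$$L'\le(1+\gamma/4)(1-\gamma)L+o(1),$$

which is false for large $n$. Therefore $P'(E)=o(1/N_*)$. By (D.4), Lemma 3 applies.

### D.3 Attainment

We verify the hypothesis of Lemma 2 for a sequence with $m\mathcal T_c(\Delta)>(1+\gamma)L$. Again two cases suffice.

*Case $\sqrt m\|\Delta\|$ bounded away from zero.* Use $a=\Delta$, $h=h_0$ and a fixed $N$. Normalize each statistic to be $\sqrt m$ times a sample correlation. The covariates are bounded, and the largest squared residual is a vanishing fraction of the residual sum of squares. By the combinatorial central limit theorem [16], the permuted statistics are conditionally asymptotically independent standard normal variables.

Along a subsequence, the unpermuted statistic tends either to $-\infty$ or in law to $N(-\kappa,1)$ with $\kappa>0$. So $NP(A)$ tends either to zero or to

$$e^{-\kappa^2/2}E\exp\bigl(-\kappa\max_{l\le N}Z_l\bigr),$$

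where the $Z_l$ are independent standard normal variables. This is below $1-\varepsilon$ for a large fixed $N$.

*Case $\sqrt m\|\Delta\|\to0$.* Put $L_1=(1+\gamma/2)L$. By the continuity and uniform convergence in Section D.1, there is a bounded sequence $c'\le c$ with $m\mathcal T_{c'}(\Delta)=L_1$. By (D.3),

$$\lambda:=c'm\asymp\frac1{m\|\Delta\|^2}\to\infty .$$

Since $\lambda\le\log N_*$, we can choose $N\le N_0$ with $\log N\sim\lambda$. Fix a small $\zeta>0$ and a function $h$ from the list with $\|h-s\|_2\le\zeta$. Constants written as $C$ below do not depend on $\zeta$. With $a=\Delta$, the unpermuted statistic is

$$T=\sum_t\Delta^\top(X_t-\bar X)\,h(U_t-\bar U).$$

Under $P_0$, the event $A$ has probability $1/N$ and is independent of the multisets $\{X_t\}$ and $\{U_t\}$. Given $A$ and these multisets, $T$ is distributed as the maximum over $N$ independent uniform pairings of them. By (D.4),

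$$NP(A)=(1+o(1))\,E_0(e^{-S}\mid A). \tag{D.5}$$

*Step 1: given $A$, we have $T\ge L_1-C\zeta$ with probability tending to one.*

By concavity and (D.1), there is a coupling $R$ of $\nu$ and $f$ with information at most $(1-\zeta)c'$ and with $mE_R[\Delta^\top Xh(U)]\ge L_1-C\zeta$.

Choose $K_n\to\infty$ with $K_n\sqrt m\|\Delta\|\to0$. Let $G$ be the event that the empirical laws of $\Delta^\top(X_t-\bar X)/\|\Delta\|$ and $h(U_t-\bar U)$ are within $K_n/\sqrt m$, in $L^1$-Wasserstein distance, of the laws of $\Delta^\top X/\|\Delta\|$ and $h(U)$. These variables are real and bounded, $h$ is Lipschitz, and $\bar X$ and $\bar U-EU$ are $O_p(m^{-1/2})$. We may assume $EU=0$, by absorbing the mean into $\alpha$. Then $G$ has probability tending to one under both $P_0$ and $R^{\otimes m}$.

Let $B=G\cap\{T\ge L_1-(C+1)\zeta\}$. Under $R^{\otimes m}$ we have $T=mE_R[\Delta^\top Xh(U)]+O_p(\sqrt m\|\Delta\|)$, so $R^{\otimes m}(B)\to1$. The data-processing inequality gives, for large $n$,

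$$\log\frac1{P_0(B)}\le\frac{(1-\zeta)\lambda+\log2}{R^{\otimes m}(B)}\le(1-\zeta/2)\log N .$$

Hence, for some pair of multisets in $G$, at least a fraction $N^{-1+\zeta/2}$ of the pairings have $T\ge L_1-(C+1)\zeta$.

Replace this pair by any other pair in $G$, matching the sorted values of the two real variables above. The value of every pairing changes by $O(K_n\sqrt m\|\Delta\|)=o(1)$. So throughout $G$, the maximum over $N$ random pairings is at least $L_1-(C+2)\zeta$, except with probability at most $\exp(-N^{\zeta/2})$.

*Step 2: given $A$, we have $|S-T|\le C\zeta$ with probability tending to one.*

Write $S-T=\sum_t\Delta^\top X_tw_t$, where

$$w_t=s(U_t)-h(U_t-\bar U)+\frac1m\sum_{t'}h(U_{t'}-\bar U).$$

The event $G'=\{\sum_tw_t^2\le2\zeta^2m\}$ has $P_0$-probability tending to one and is independent of $A$. Conditionally on $(U_t)$, Hoeffding's inequality gives

$$P_0\bigl(G'\cap\{|S-T|>C\zeta\}\bigr)\le2\exp\Bigl(-\frac{c_0C^2}{m\|\Delta\|^2}\Bigr)\le N^{-2}$$

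for a large constant $C$. Dividing by $P_0(A)=1/N$ proves the step.

*Step 3: uniform integrability.*

By Jensen's inequality and the sub-Gaussian bound on $s(U)$,

$$E_0(e^{-2S}\mid A)\le\bigl(NE_0e^{-2\lambda S}\bigr)^{1/\lambda}\le\exp\Bigl(\frac{\log N}\lambda+C\lambda m\|\Delta\|^2\Bigr)=O(1).$$

The three steps and (D.5) give $\limsup NP(A)\le e^{-L_1+C\zeta}$. For small $\zeta$ this is below $e^{-L}=1-\varepsilon$, and Lemma 2 completes the proof. ∎
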